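\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{\bf Risk-aware planning on a roadmap:\\ a short proof without path domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a robot that moves at unit speed between two safe vertices of a roadmap and pays a nonlinear price for each uninterrupted stay in a risk zone.
For an exponential price, Salzman, Hou and Srinivasa gave a Dijkstra-type search that finds a minimal-cost path in $O(n_Bn\log(n_Bn)+n_Bm)$ time.
Here the roadmap has $n$ vertices, $m$ edges and $n_B\ge1$ intersections with the boundary of the zone, paths may revisit vertices, and arithmetic and geometric primitives take constant time.
We give a short proof of this result.
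The search enforces four families of inequalities, and chaining them along any path bounds the cost of that path from below.
No domination relation or exchange argument is needed.
The proof applies to every positive penalty rate whose integral can be evaluated in constant time, and it lets edges cross the boundary repeatedly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we revisit the \emph{discrete risk-aware motion-planning problem} (dRAMP) of Salzman, Hou and Srinivasa~\cite{SHS17}.
Safe travel is charged by length, while an uninterrupted stretch of length $x$ in the risk zone is charged $F(x)$. Their choice is $F(x)=e^x-1$.

The difficulty is that a prefix of a cheapest path need not be cheapest.
Suppose that route $A$ reaches a vertex after one safe and two risky units, and route $B$ reaches it after seven safe units and one risky unit.
Their costs are about $7.4$ and $8.7$.
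One more risky unit raises these to about $20.1$ and $13.4$, so $B$ cannot be discarded.
The incremental search of~\cite{SHS17} therefore keeps, at each risky vertex, one path for each point of entry into the zone.
Its justification is a study of which paths \emph{dominate} which others.

We think of the zone as a toll road instead.
A driver takes a ticket at the entrance, the odometer runs, and the fare is computed at the exit.
This suggests two simplifications:
\begin{enumerate}
\item Inside the zone, we reason about the odometer and not about the cost. The odometer is additive, and $F$ has to be applied only once per visit.
\item We do not prove that any intermediate path is optimal. The numbers left by the search satisfy local inequalities, and these add up to a lower bound on the cost of \emph{every} path to the goal.
\end{enumerate}

The outcome (Theorem~\ref{thm:main}) is that the search of~\cite{SHS17} is correct and takes $O(n_Bn\log(n_Bn)+n_Bm)$ time for $n_B\ge1$.
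As in~\cite{SHS17}, the endpoints are safe, vertices may be revisited and primitives have unit cost.
The algorithm and the bound are theirs, and our contribution is the proof.
It uses only that $F$ is strictly increasing with $F(0)=0$, and the only result it imports is the running time of a heap.

We fix the model in Sec.~\ref{sec:problem} and~\ref{sec:prelim}, give the proof in Sec.~\ref{sec:alg}, and compare it with the original argument in Sec.~\ref{sec:eval}.

\section{Related work}

Our argument lies between path planning with a resource that resets (Sec.~\ref{subsec:reset}) and generalizations of Dijkstra's algorithm (Sec.~\ref{subsec:gen}).

\subsection{Planning with a resource that resets}
\label{subsec:reset}
The closest work is~\cite{SHS17}, and we know of no other proof of its result.
From it we take the decomposition of the cost into stretches and the central idea of indexing search entries by the point of entry.
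Resources that reset also occur in path problems with relays~\cite{LP11} or replenishment arcs~\cite{SBW12}.
Domination between labels is the standard tool for resource-constrained paths; see~\cite{ID05} for a survey.

\subsection{Generalizations of Dijkstra's algorithm}
\label{subsec:gen}
Certifying distances by summing the inequalities $d(v)\le d(u)+w(u,v)$ along a path is the classical method of feasible potentials~\cite{S03}.
We use a nonlinear version of it.
Knuth~\cite{K77} extended Dijkstra's algorithm~\cite{D59} to monotone rules with several premises, and our inequalities can be read as such rules.
Separating the weight accumulated since an entry point from the total weight is familiar from Earley parsing~\cite{S95,N03}.
The argument that keys leave the queue in sorted order is also standard; see, e.g.,~\cite[Thm.~3]{FM07}.
We borrow these ideas, but do not invoke the theorems of these papers.

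\section{Problem formulation}
\label{sec:problem}

A \emph{roadmap} is a directed graph with $n\ge2$ vertices and $m$ edges, each edge being a collision-free curve of finite length. An undirected edge is treated as two directed ones.
A point is \emph{risky} if it lies in a given open set, the risk zone, and \emph{safe} otherwise.
Let $n_B<\infty$ be the number of points at which the roadmap meets the boundary of the zone, where the interiors of distinct edges are regarded as disjoint.
A \emph{path} is a sequence of consecutive edges, traversed at unit speed.
Like the paths produced in~\cite{SHS17}, it may repeat vertices.

Let the \emph{penalty rate} $f:[0,\infty)\to(0,\infty)$ be locally integrable with $f(0)=1$.
The cost of a path $\gamma$ with a safe start is
\[
c(\gamma)=\int f(\lambda_\gamma(t))\,dt,
\]
where $\lambda_\gamma(t)$ is the time elapsed since $\gamma$ was last safe.
Thus safe travel costs its length, and a maximal risky stretch of length $x$ costs $F(x)=\int_0^xf$.
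The function $F$ is strictly increasing and $F(0)=0$.
The case analyzed in~\cite{SHS17} is $f(x)=e^x$.

\medskip\noindent
\textbf{Problem (dRAMP).}
Given a roadmap and safe vertices $x_s,x_g$, find a minimal-cost path from $x_s$ to $x_g$, or report that no path exists.
\medskip

As in~\cite{SHS17}, we charge constant time for an arithmetic operation, an evaluation of $F$, and the computation of a boundary point or a length.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Priority queues}
We use the theorem of Fredman and Tarjan~\cite{FT87}: on an initially empty Fibonacci heap, $N$ insertions, at most $N$ extractions of the minimum and $M$ key decreases take $O(N\log N+M)$ time in total.

\subsection{Properties of the cost function}
\label{subsec:cost}
We describe each edge $e$ by two numbers $s(e),r(e)\ge0$.
If $e$ switches between safe and risky at most once, as is assumed in~\cite{SHS17}, these are just its safe and risky lengths.

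In general, an edge with two risky endpoints that contains a safe point is first subdivided at one such point.
This adds at most $\min(m,n_B)$ vertices, all of them safe.
We then let $r(e)$ be the length of the maximal risky stretch of $e$ that contains an endpoint (zero if there is none), and $s(e)$ the cost of the rest of $e$.
All this takes $O(m+n_B)$ time.

Cut a path with safe endpoints at each of its safe vertices, and call the parts \emph{pieces}.
The exposure is zero at every cut, so the cost of the path is the sum of the costs of its pieces.
A piece with a single edge $e$ costs $s(e)$.
A piece $e_1,\dots,e_k$ with $k\ge2$ costs
\begin{equation}
\label{eq:piece}
s(e_1)+F\bigl(r(e_1)+\dots+r(e_k)\bigr)+s(e_k).
\end{equation}

\section{Minimal-cost path-finding algorithm}
\label{sec:alg}

We first list inequalities that certify optimality (Sec.~\ref{subsec:ineq}).
We then show that the search enforces them (Sec.~\ref{subsec:search}) and count its operations (Sec.~\ref{subsec:time}).

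\subsection{Four inequalities}
\label{subsec:ineq}

For an edge $e=(u,v)$ with $u$ safe and $v$ risky, the \emph{entry point} $\phi(e)$ is the last safe point of $e$.
It lies on the boundary of the zone, so there are at most $n_B$ entry points.
We use two kinds of variables, with values in $[0,\infty]$:
a cost $d(v)$ for each safe vertex $v$, and an odometer reading $\lambda_b(v)$ for each risky vertex $v$ and entry point $b$.
For $b=\phi(e)$ we abbreviate the cost at the entrance by
\[
a_b=d(u)+s(e).
\]
This is unambiguous, since either $b$ is interior to $e$, or $b=u$ and $s(e)=0$.

For each edge $e=(u,v)$ and each entry point $b$, consider
\begin{align}
d(v)&\le d(u)+s(e) &&\text{if $u$ and $v$ are safe,}\label{eq:ss}\\
\lambda_{\phi(e)}(v)&\le r(e) &&\text{if $u$ is safe and $v$ is risky,}\label{eq:sr}\\
\lambda_b(v)&\le\lambda_b(u)+r(e) &&\text{if $u$ and $v$ are risky,}\label{eq:rr}\\
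d(v)&\le a_b+F\bigl(\lambda_b(u)+r(e)\bigr)+s(e) &&\text{if $u$ is risky and $v$ is safe.}\label{eq:rs}
\end{align}
The \emph{source} of an inequality is $d(u)$ in the first two cases and $\lambda_b(u)$ in the last two.

\begin{lem}
\label{lem:sum}
If $d(x_s)=0$ and every inequality with a finite source holds, then $d(x_g)\le c(\gamma)$ for every path $\gamma$ from $x_s$ to $x_g$.
\end{lem}

\begin{proof}
Let $\pi$ be a piece with vertices $v_0,\dots,v_k$, edges $e_1,\dots,e_k$ and $d(v_0)<\infty$.
We claim that $d(v_k)\le d(v_0)+c(\pi)$.
For $k=1$ this is~\eqref{eq:ss}.
For $k\ge2$ put $b=\phi(e_1)$.
Applying~\eqref{eq:sr} and then~\eqref{eq:rr} repeatedly gives $\lambda_b(v_{k-1})\le r(e_1)+\dots+r(e_{k-1})$.
Since $F$ is increasing, \eqref{eq:rs} and~\eqref{eq:piece} give
\[
d(v_k)\le d(v_0)+s(e_1)+F\bigl(r(e_1)+\dots+r(e_k)\bigr)+s(e_k)=d(v_0)+c(\pi).
\]
Apply the claim to the pieces of $\gamma$ in order.
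\end{proof}

\subsection{Enforcing the inequalities by incremental search}
\label{subsec:search}

The \emph{key} of $d(v)$ is its value, and the key of $\lambda_b(v)$ is $a_b+F(\lambda_b(v))$.
Alg.~\ref{alg:search} repeatedly extracts a variable of least key and repairs the inequalities of which it is the source, one for each outgoing edge.

\begin{algorithm}[ht]
\caption{Incremental search (a restatement of~\cite[Alg.~1]{SHS17})}
\label{alg:search}
\begin{algorithmic}[1]
\STATE set $d(x_s)\leftarrow0$ and all other variables to $\infty$; insert $d(x_s)$ into an empty queue $\mathcal Q$
\WHILE{$\mathcal Q$ is not empty}
  \STATE extract a variable $y$ of least key from $\mathcal Q$
  \STATE \textbf{if} $y$ is the variable $d(x_g)$ \textbf{then return} the path traced by its parents
  \FORALL{inequalities $z\le w$ with source $y$}
    \IF{$z>w$}
      \STATE $z\leftarrow w$, and make this inequality the parent of $z$
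      \STATE insert $z$ into $\mathcal Q$, or decrease its key if it is already there
    \ENDIF
  \ENDFOR
\ENDWHILE
\STATE \textbf{return} ``no path''
\end{algorithmic}
\end{algorithm}

In the setting of~\cite{SHS17} this is their search, with entries queued on demand.
Our variables are their entries and our keys are their costs.
Inequalities~\eqref{eq:ss}--\eqref{eq:rs} are the four cases of their \texttt{expand} operation, because $F(\lambda+r)-F(\lambda)=e^\lambda(e^r-1)$.
Their test compares two keys for the same variable, which is equivalent to comparing the two values.

\begin{thm}
\label{thm:main}
In the model of Sec.~\ref{sec:problem}, Alg.~\ref{alg:search} solves dRAMP.
For $n_B\ge1$ it runs in
\[
O\bigl(n_Bn\log(n_Bn)+n_Bm\bigr)
\]
time. For $n_B=0$ it is Dijkstra's algorithm.
\end{thm}

\begin{proof}[Proof of correctness]
Omit line~4 for now.
We claim that \emph{a variable never changes after it is extracted}.
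The keys that \eqref{eq:ss}--\eqref{eq:rs} propose for their left-hand sides have the form
\[
d(u)+s(e)+F(r(e))\quad\text{($u$ safe)},\qquad
a_b+F\bigl(\lambda_b(u)+r(e)\bigr)+s(e)\quad\text{($u$ risky)}.
\]
So a proposed key is never below the key of the source.
Suppose that the claim has held so far.
Then every $a_b$ in use is a constant, since no $\lambda_b$ becomes finite before the variable occurring in $a_b$ is extracted.
Hence keys have been extracted in nondecreasing order, and the next proposal is at least as large as all of them.
A smaller value means a strictly smaller key, so this proposal cannot lower an extracted variable.
The claim follows by induction.

Consequently the loop ends, and every finite variable is extracted exactly once, with its final value.
Its inequalities are enforced at that moment.
Afterwards their right-hand sides are fixed and their left-hand sides can only decrease.
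Lemma~\ref{lem:sum} therefore applies: no path from $x_s$ to $x_g$ costs less than $d(x_g)$. In particular, there is no such path if $d(x_g)=\infty$.

If $d(x_g)<\infty$, follow parents back from it.
Each parent holds with equality and has a source that was extracted earlier, so we arrive at $d(x_s)$.
For the resulting path, these parents are exactly the inequalities chained in Lemma~\ref{lem:sum}.
Its cost thus equals $d(x_g)$, and it is optimal.
By the claim, this path is already fixed when $d(x_g)$ is extracted, so line~4 returns it.
\end{proof}

\subsection{Computational complexity}
\label{subsec:time}

\begin{proof}[Proof of the time bound]
There are at most $n+n_B$ variables $d(v)$ and at most $n_Bn$ variables $\lambda_b(v)$.
Each is inserted and extracted at most once.
Each of the at most $2m$ edges is examined at most once per variable at its tail, hence at most $n_B$ times.
Apply the heap bound with $N=O(n_Bn)$ and $M=O(n_Bm)$.
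\end{proof}

When $n_B\le m\le n^2$, the bound takes the form $O(n_Bn\log n+n_Bm)$, which is also stated in~\cite{SHS17}.

\section{Comparison with the original argument}
\label{sec:eval}

Both arguments use the cost formula~\eqref{eq:piece} and the count of Sec.~\ref{subsec:time}.
They differ in why it is enough to keep so few entries.

In~\cite{SHS17}, one path dominates another with the same endpoint if neither its cost nor its current exposure is larger.
Two lemmas then identify dominating paths at safe and at risky vertices, the second by exchanging prefixes and suffixes.
To obtain correctness of the search along these lines, three further steps are needed, which that paper leaves to the reader:
\begin{enumerate}
\item Domination survives when both paths are extended by the same edge.
\item The second lemma holds for the cheapest path through \emph{each} entry point. It is stated for the cheapest path overall.
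\item An entry holds the required dominating path by the time it is extracted.
\end{enumerate}
Our proof needs neither the two lemmas nor these three steps.
The chain in Lemma~\ref{lem:sum} replaces them.
The only fact we need about the queue is that an extracted variable is final, which the time bound requires anyway.

Nor is this notion of domination used implicitly, since Theorem~\ref{thm:main} covers penalties for which step~1 is false.
Take a positive $f$ with $F(1)=1$, $F(2)=10$ and $F(3)=11$; beyond $x=3$ it may grow as fast as we like.
A path with five safe units followed by one risky unit costs $6$.
It dominates a path with one safe unit followed by two risky units, which costs $11$.
After one more risky unit their costs are $15$ and $12$.
This cannot happen for $f(x)=e^x$, because $F$ is then convex.
Domination thus relies on a property of $F$ that the search itself does not need.

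\section{Conclusions and future work}

The incremental search for dRAMP is correct because it leaves behind a solution of~\eqref{eq:ss}--\eqref{eq:rs}, at all variables it reaches when run to completion, that is tight along the path it returns.
We have not analyzed the optional speed-ups suggested in~\cite{SHS17}, namely heuristics and pruning between different entry points. They play no role in the time bound.

Lemma~\ref{lem:sum} does not depend on the order in which the inequalities are enforced.
It may therefore be useful for analyzing other search orders, for instance those that repair a solution after the roadmap changes.

\begin{thebibliography}{99}

\bibitem{D59}
E.~W. Dijkstra.
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik} 1:269--271, 1959.

\bibitem{FM07}
P.~F. Felzenszwalb and D.~McAllester.
The generalized A* architecture.
\emph{Journal of Artificial Intelligence Research} 29:153--190, 2007. arXiv:1110.2216.

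\bibitem{FT87}
M.~L. Fredman and R.~E. Tarjan.
Fibonacci heaps and their uses in improved network optimization algorithms.
\emph{Journal of the ACM} 34(3):596--615, 1987.

\bibitem{ID05}
S.~Irnich and G.~Desaulniers.
Shortest path problems with resource constraints.
In \emph{Column Generation}, 33--65. Springer, 2005.

\bibitem{K77}
D.~E. Knuth.
A generalization of Dijkstra's algorithm.
\emph{Information Processing Letters} 6(1):1--5, 1977.

\bibitem{LP11}
G.~Laporte and M.~M.~B. Pascoal.
Minimum cost path problems with relays.
\emph{Computers \& Operations Research} 38(1):165--173, 2011.

\bibitem{N03}
M.-J. Nederhof.
Weighted deductive parsing and Knuth's algorithm.
\emph{Computational Linguistics} 29(1):135--143, 2003.

\bibitem{SHS17}
O.~Salzman, B.~Hou and S.~Srinivasa.
Efficient motion planning for problems lacking optimal substructure.
arXiv:1703.02582, 2017.

\bibitem{S03}
A.~Schrijver.
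\emph{Combinatorial Optimization: Polyhedra and Efficiency}, Chapter~8.
Springer, 2003.

\bibitem{SBW12}
O.~J. Smith, N.~Boland and H.~Waterer.
Solving shortest path problems with a weight constraint and replenishment arcs.
\emph{Computers \& Operations Research} 39(5):964--984, 2012.

\bibitem{S95}
A.~Stolcke.
An efficient probabilistic context-free parsing algorithm that computes prefix probabilities.
\emph{Computational Linguistics} 21(2):165--201, 1995.

\end{thebibliography}

\end{document}
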